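# Dynamic right-sizing with separable convex costs: optimal polylogarithmic overhead

Claude

*Autonomous unpublished manuscript*

***Abstract*—With identical servers, Lazy Capacity Provisioning (LCP) pays the offline optimal cost plus at most twice the optimum's switching cost. Competitive ratios for several kinds of servers instead multiply the whole optimal cost, energy bill included. We recover a guarantee of LCP's form when server counts are real-valued and the operating cost is separable and convex. Suppose that servers move among n states, such as sites, services or power modes, with metric transition costs. We give a deterministic online algorithm, using no predictions, whose cost exceeds the optimum by O(log² n) times the optimum's switching cost. For d server types that interact only through their total capacity, the factor is O(log d). Both factors are optimal up to constants, the first in the worst case over metrics. As a consequence, online metric allocation with convex costs is O(log² n)-competitive on every n-point metric.**

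## I. Introduction

Dynamic right-sizing saves a fraction of a data center's cost, so an algorithm that might double that cost offers little reassurance. Lin, Wierman, Andrew and Thereska [1] proved more than a competitive ratio for their algorithm LCP. If $X^*$ is the offline optimum and $cost_s$ denotes switching cost, they showed that

$$cost(X^{LCP})\le cost(X^*)+2\,cost_s(X^*).$$

Thus LCP is nearly optimal whenever the optimum spends a small share of its cost on switching. We say that an algorithm has *overhead* $K$ if it satisfies this inequality with $K$ in place of 2. Overhead $K$ implies competitive ratio $K+1$, but a competitive algorithm can have infinite overhead (Section III).

LCP controls a single number, and [1] leaves open how to control a vector of resources without predictions. Later work on convex function chasing gave competitive ratio $d+1$ in dimension $d$ [3]. That bound multiplies the whole cost, and for arbitrary convex costs its linear growth is unavoidable [5]. This paper removes both drawbacks when the cost is a sum of convex functions, one for each state that a server can occupy. There are three contributions.

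First, we describe how the offline optimum reacts to a price on its final configuration (Section IV). After a correction by dual prices, its cost increase in each timeslot splits into $2n$ non-negative terms, each monotone in the price. Hence only $2n$ price perturbations need to be controlled.

Second, we introduce *Smoothed Lazy Capacity Provisioning* (SLCP), which stays lazily within a region defined by an average of perturbed offline solutions (Section V). We reduce its analysis to finding a random price that hides those $2n$ perturbations.

Third, we construct such prices (Section VI). They give overhead $O(\log d)$ for $d$ server types with pooled capacity, and $O(\log^2 n)$ for any metric on $n$ states. The switching cost of SLCP is within the same factors of the optimum's. Matching lower bounds on the overhead follow from [7].

To our knowledge, the second bound is new even as a competitive ratio. The model contains the metric allocation problem of Bansal and Coester [6], who obtained a logarithmic ratio on weighted stars. Like [1], we treat server counts as real numbers. We do not analyze running time.

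## II. Model formulation

### A. General model

There are $n\ge2$ states, and moving one server from $i$ to $j$ costs $\beta(i,j)$, where $\beta$ is a metric. We measure the number of servers in each state relative to its initial value. A configuration is therefore a point of $V=\{x\in\mathbb R^n:\sum_jx(j)=0\}$. For $c\in\mathbb R^n$ and $v\in\mathbb R^n$, let

$$\operatorname{Lip}(c)=\max_{i\ne j}\frac{|c(i)-c(j)|}{\beta(i,j)},\qquad \|v\|=\sup_{\operatorname{Lip}(c)\le1}\langle c,v\rangle .$$

On $V$, linear programming duality shows that $\|v\|$ is the least transportation cost of the change $v$. Outside $V$ it is infinite.

The operating cost in timeslot $t$ is

$$g_t(x)=\sum_{j=1}^n g_{t,j}(x(j)),$$

where each $g_{t,j}:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and $g_t$ is finite somewhere on $V$. Infinite values express constraints such as non-negativity, capacity limits and service requirements. We assume no monotonicity, smoothness or boundedness. The problem is

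$$\text{minimize}\quad\sum_{t=1}^Tg_t(x_t)+\sum_{t=1}^T\|x_t-x_{t-1}\|.\tag{1}$$

As in [1], $x_0=x_T=0$. We encode the final condition by letting each $g_{T,j}$ be zero at 0 and infinite elsewhere. Section VIII removes it.

For a trajectory $X$, the two sums in (1) are $cost_o(X)$ and $cost_s(X)$, and their total is $cost(X)$. The objective is lower semicontinuous and coercive, so it has a minimizer. We let $X^*$ be any minimizer. An online algorithm chooses $x_t$ from $g_1,\dots,g_t$, without knowing $T$.

### B. Special cases

*1) Example 1: Heterogeneous servers with pooled capacity.* There are $d$ server types. Type $j$ has a fixed speed $\mu_j>0$ and toggling cost $\beta_j>0$, and $z_{t,j}$ servers of this type are active in slot $t$. The objective is

$$\sum_t\Big[\sum_{j=1}^d e_{t,j}(z_{t,j})+q_t\Big(\sum_{j=1}^d\mu_jz_{t,j}\Big)+\sum_{j=1}^d\beta_j(z_{t,j}-z_{t-1,j})^+\Big],\tag{2}$$

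with $z_0=z_T=0$. The convex function $e_{t,j}$ can describe electricity prices, renewable supply and availability. The convex function $q_t$ prices the quality of service delivered by the total capacity, and may be a hard demand constraint. The problem of [1] is the case $d=1$.

Call $\beta$ a *weighted star* if $\beta(i,j)=\omega_i+\omega_j$ for $i\ne j$, with non-negative weights of which at most one is zero. Put

$$x(j)=\mu_jz_j,\quad \omega_j=\frac{\beta_j}{2\mu_j}\quad(1\le j\le d),\qquad x(0)=-\sum_j\mu_jz_j,\quad\omega_0=0.$$

Total increases equal total decreases, so (2) is an instance of (1) on a weighted star with $d+1$ states. Time-varying speeds, and costs that depend on how load is routed among the types, are in general outside this model.

*2) Example 2: Sites, services and power modes.* A state can record where a server's work runs, which service it hosts, or how deeply it sleeps. Asymmetric transition costs of the form $\beta(i,j)+p(j)-p(i)$ are covered, since the terms in $p$ cancel over a trajectory.

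*3) Example 3: Metric allocation.* In [6], one unit of a resource is spread over a metric space, and each request places a convex monotone cost on the amount at one point. This is a case of (1) with a free final configuration. So are randomized metrical task systems and the fractional $k$-server problem.

## III. The functional Steiner point

The standard method for vector problems is based on the work function $W(y)$, the least cost of serving the past and ending at $y$. The *functional Steiner point* is the average minimizer of $W(y)-\langle\theta,y\rangle$ over $\theta$ in the dual unit ball.

**Theorem 1** (Sellke [3]). *In every $d$-dimensional normed space, the functional Steiner point yields a $(d+1)$-competitive algorithm for non-negative convex costs.*

Its overhead is infinite even on the line. Let the costs alternate between $|x-1|$ and $|x|$. By the triangle inequality every pair of slots costs at least 1, so staying at 0 is optimal and has no switching cost. The Steiner point alternates between $1/2$ and $0$, paying $3/2$ per pair.

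To have finite overhead, an algorithm must ignore fluctuations that the optimum ignores. Which fluctuations those are depends on the future.

## IV. The optimal offline solution

In hindsight, dual prices identify these fluctuations.

**Lemma 1.** *There are $\nu_0,\dots,\nu_T\in\mathbb R^n$ with $\operatorname{Lip}(\nu_t)\le1$, and reals $\kappa_{t,j}$ summing to $cost(X^*)$, such that each function*

$$h_{t,j}(z)=g_{t,j}(z)+(\nu_t(j)-\nu_{t-1}(j))z-\kappa_{t,j}$$

*has minimum zero. With $h_t(x)=\sum_jh_{t,j}(x(j))$, every trajectory satisfies*

$$cost(X)-cost(X^*)\le\sum_th_t(x_t)+2\,cost_s(X).\tag{3}$$

These prices appear only in the analysis.

Next fix $b>1$ and multiply the switching costs by $b$. The resulting increase in the optimal cost is

$$\Gamma=\min_Y\{cost_o(Y)+b\,cost_s(Y)\}-cost(X^*).$$

The work functions of the inflated problem are

$$W_0(y)=b\|y\|,\qquad W_t(y)=\inf_z\{W_{t-1}(z)+g_t(z)+b\|y-z\|\}.$$

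If the final configuration is charged a price $\theta$, the optimal value is

$$\Phi_t(\theta)=\inf_y\{W_t(y)+\langle\theta,y\rangle\}.$$

For $\operatorname{Lip}(\theta)<b$, let $y_t(\theta)$ minimize $W_{t-1}(y)+g_t(y)+\langle\theta,y\rangle$. Both $\Phi_t$ and $y_t$ are known at time $t$. The version of $\Phi_t$ corrected by the dual prices is

$$\Psi_t(\theta)=\Phi_t(\theta+\nu_t)-\sum_{s\le t}\sum_j\kappa_{s,j}.$$

**Theorem 2.** *On $\Theta=\{\theta:\operatorname{Lip}(\theta)<b-1\}$, let $\Delta_t=\Psi_t-\Psi_{t-1}$. Then:*

*(i) $\Psi_0=0$ and $\Psi_T=\Gamma$, so $\sum_t\Delta_t(\theta)=\Gamma$ for every $\theta\in\Theta$.*

*(ii) $h_t(y_t(\theta+\nu_t))\le\Delta_t(\theta)$.*

*(iii) $\Delta_t=\sum_j(\Delta^+_{t,j}+\Delta^-_{t,j})$ for continuous non-negative functions with the following property. If $\theta'-\theta$ has a largest coordinate at $j$, then $\Delta^+_{t,j}(\theta')\ge\Delta^+_{t,j}(\theta)$. If it has a smallest coordinate at $j$, then $\Delta^-_{t,j}(\theta')\ge\Delta^-_{t,j}(\theta)$.*

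Appendix A proves both results. Informally, part (iii) says that a demand for servers at $j$ costs most when the price has pushed servers away from $j$, and symmetrically for a demand to vacate $j$.

## V. Smoothed lazy capacity provisioning

The algorithm averages $\Phi_t$ over a random price whose distribution changes little under these worst perturbations.

**Definition 1.** A random vector $\xi\in\mathbb R^n$ is an *$(A,\rho)$-mask* if its orthogonal projection onto $V$ has a density, and there are vectors $a_1,\dots,a_n$ and a measure $\pi$ of total mass at most $A$ such that:

- (M1) $a_j(j)-a_j(i)\ge3\beta(i,j)$ for all $i,j$;
- (M2) for every $j$, the laws of $\xi+a_j$ and $\xi-a_j$ are both at most $\pi$;
- (M3) the law of $\xi$ and the measure $\pi$ are concentrated on $\{\operatorname{Lip}\le\rho\}$.

**Algorithm 1.** ***Smoothed Lazy Capacity Provisioning, SLCP.*** *Given an $(A,\rho)$-mask, set $b=\rho+5$ and $x_0=0$. In timeslot $t$, form $G_t(c)=\mathbb E\,\Phi_t(c+\xi)$ and choose*

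$$c_t\in\arg\max_{\operatorname{Lip}(c)\le2}\{G_t(c)-\langle c,x_{t-1}\rangle\},\qquad x_t=\nabla G_t(c_t)=\mathbb E\,y_t(c_t+\xi).\tag{4}$$

The mask is integrated out, so SLCP is deterministic. It is lazy with respect to the region $\{\nabla G_t(c):\operatorname{Lip}(c)\le2\}$. If $x_{t-1}$ lies there, the concave objective in (4) has a feasible stationary point, and so $x_t=x_{t-1}$. For $n=2$ the region is an interval onto which SLCP projects, as LCP does with its own interval.

**Theorem 3.** *With an $(A,\rho)$-mask, the trajectory $X$ of SLCP satisfies*

$$cost(X)\le cost(X^*)+(3A-2)\Gamma,\qquad cost_s(X)\le(A-1)\Gamma .$$

The proof is in Appendix B. Since $\Gamma\le(b-1)\,cost_s(X^*)$, it remains to find masks with constant $A$ and small $\rho$. That question concerns only the metric.

## VI. Case studies: stars and general metrics

We build masks from families of prices in which few members vary across any pair of states, and few are needed to form a peak at any state.

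**Definition 2.** A *$(P,Q)$-dictionary* is a finite family of vectors $\psi_\alpha\in\mathbb R^n$ that, together with the constants, spans $\mathbb R^n$ and satisfies:

- (D1) $\operatorname{Lip}(\psi_\alpha)\le1$ for all $\alpha$, and $\sum_\alpha|\psi_\alpha(i)-\psi_\alpha(j)|\le P\beta(i,j)$ for all $i,j$;
- (D2) for each $j$ there is $f_j=\sum_\alpha q_{j,\alpha}\psi_\alpha$ with $\sum_\alpha|q_{j,\alpha}|\le Q$ and $f_j(j)-f_j(i)\ge\beta(i,j)$ for all $i$.

**Lemma 2.** *For every $\epsilon\in(0,1]$, a $(P,Q)$-dictionary yields a $(1+\epsilon/3,\rho)$-mask with*

$$\rho=\frac{24Q}{\epsilon}\Big(P+2\ln\frac{8n^2}{\epsilon}\Big)+3Q .$$

**Lemma 3.** *Every weighted star has a $(2,3)$-dictionary.*

**Lemma 4.** *Every $n$-point metric has a $(2L+1,\,288L)$-dictionary, where $L=\log_2(n(n+1))$.*

Appendix C proves these lemmas. They give our main result.

**Theorem 4.** *For every $n$-point metric and $\epsilon\in(0,1]$ there is a mask with the following property. On every instance of (1), and for every trajectory $Y$, the trajectory $X$ of SLCP satisfies*

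$$\begin{aligned}cost(X)&\le cost(Y)+\epsilon\,(cost(Y)-cost(X^*))+K_\epsilon\,cost_s(Y),\\ cost_s(X)&\le\epsilon\,(cost(Y)-cost(X^*))+\epsilon K_\epsilon\,cost_s(Y),\end{aligned}$$

*where $K_\epsilon=O(\epsilon^{-1}\log n\,\log(n/\epsilon))$. On weighted stars, $K_\epsilon=O(\epsilon^{-1}\log(n/\epsilon))$. The implied constants are absolute.*

*In particular, taking $\epsilon=1$ and $Y=X^*$ gives*

$$cost(X)\le cost(X^*)+O(\log^2n)\,cost_s(X^*),\qquad cost_s(X)\le O(\log^2n)\,cost_s(X^*).$$

*For problem (2), both factors are $O(\log(d+1))$.*

*Proof:* Use the mask given by Lemmas 2–4, for which $3A-2=1+\epsilon$. Substitute $\Gamma\le cost(Y)-cost(X^*)+(b-1)\,cost_s(Y)$ in Theorem 3, and set $K_\epsilon=2b$. ∎

The factors do not depend on the horizon, the number of servers, or the ratios between switching costs. One may also take $Y$ to be the best static provisioning, the experimental benchmark in [1]. Then SLCP exceeds its cost by at most an $\epsilon$ fraction of the savings available offline, plus $K_\epsilon$ times its one-time setup and shutdown cost.

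The dependence on $n$ and $d$ cannot be improved, even with predictions.

**Theorem 5.** *Fix the metric and a finite prediction window $w$. Suppose that a possibly randomized online algorithm satisfies $\mathbb E\,cost(X)\le cost(X^*)+K\,cost_s(X^*)+C$ on all instances of (1), for constants $K\ge0$ and $C$. Then $K+1=\Omega(\log n)$, and for some $n$-point metrics $K+1=\Omega(\log^2n)$. For problem (2) with any speeds and toggling costs, $K+1=\Omega(\log d)$, even with linear energy costs and constant demand.*

Appendix D derives this from the lower bounds of [7].

## VII. Related work

For one server type, the optimal competitive ratio is 2 [10], [11]. For several types, Lin, Liu, Wierman and Andrew [2] give a ratio that depends on the prediction window and on toggling costs relative to idle costs. Regularization gives logarithmic ratios for non-negative linear costs with covering constraints [8]. Albers and Quedenfeld [9] obtain ratios linear in $d$ with integer server counts and load-dependent costs, two features that we do not treat. Arbitrary convex costs admit ratios linear in the dimension [3], [4], and Christianson [5] proves a linear lower bound in every norm. Thus Theorem 4 needs some structural assumption on the costs. All these upper bounds multiply the total optimal cost. Dynamic regret bounds such as those of [26] are additive, but grow with the horizon.

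The closest model is that of Bansal and Coester [6]. Theorem 4 strengthens their $O(\log n)$ ratio on weighted stars to an overhead bound, and gives a polylogarithmic bound on all metrics. Two special cases already have polylogarithmic ratios on general metrics. Metrical task systems have ratio $O(\log^2n)$ [12]. The $k$-server problem has a polylogarithmic ratio [13], and a recent preprint gives $O(\log^2k)$ [14]. We do not improve those ratios.

Several ingredients come from earlier work. The form of the guarantee, the lazy rule and the use of dual prices follow [1]. Theorem 2(iii) adapts the quasiconvexity and duality lemmas of Koutsoupias and Papadimitriou [15]; see [17] for their relation to gross substitutes. Its proof uses the lattice argument of Topkis [25]. Rule (4) is a work function algorithm applied to a smoothed work function, and Lemma 5 below is an extended-cost argument in the sense of Chrobak and Larmore [16].

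Averaging perturbed optimizers appears in [3] and [18]. The stability of Laplace noise under shifts is basic to differential privacy [19] and has been used in online learning [20]. Lemma 4 builds on random-order partitions [21], [22], least-element lists [23], and the contraction of heavy edges in [13]. What is new is the combination of smoothing with monotonicity, which reduces the online problem to finding a mask, and the construction of masks of optimal order.

## VIII. Extensions

*Free final configuration.* Suppose that trajectories need not return to 0, and let $Y$ be optimal for that problem. Append a return slot. This raises both the cost and the switching cost of $Y$ by at most $cost_s(Y)$, and cannot lower the optimum. Theorem 4 with $\epsilon=1$ then gives overhead $2K_1+2$. In particular, metric allocation with convex costs is $O(\log^2n)$-competitive on every $n$-point metric, with no additive constant.

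*Revenues.* Adding a constant to $g_{t,j}$ changes neither the decisions of SLCP nor the validity of Theorem 4. Hence the costs need only be bounded below.

*Delayed observations.* Suppose that $g_t$ is seen only after acting, and that $g_1,\dots,g_{T-1}$ are $\ell$-Lipschitz for $\|\cdot\|$ on a common feasible set containing 0. Playing $x_{t-1}$ in each slot $t<T$ adds at most $\ell\,cost_s(X)$. The overhead is then at most $(1+\ell)K_1$.

## IX. Summary and concluding remarks

For separable convex costs, the loss from not knowing the future can be charged to the optimum's switching cost alone. The best factor is $\Theta(\log d)$ for $d$ pooled server types, and $\Theta(\log^2n)$ in the worst case over $n$-point metrics. One lazy algorithm attains both. Our constants are large, and SLCP uses exact expectations over the whole history. Efficient implementation and integer server counts are left open.

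## Appendix A. Analysis of the offline optimal solution

We may assume the following for each $t$, where ri denotes relative interior:

$$\text{some }\bar x\in V\text{ has }\bar x(j)\in\operatorname{ri}\operatorname{dom}g_{t,j}\text{ for all }j.\tag{5}$$

Otherwise 0 is an endpoint of the interval $\sum_j\operatorname{dom}g_{t,j}$, and $g_t$ is finite at exactly one point of $V$. Restricting each $g_{t,j}$ to the corresponding coordinate of that point ensures (5) and leaves $g_t$ unchanged on $V$.

*Proof of Lemma 1:* The switching cost has domain $V^T$. By (5), the subdifferential sum rule [24, Theorem 23.8] applies to the two sums in (1). The map from $X$ to its increments is an invertible linear map. Optimality of $X^*$ therefore gives vectors with $-\nu_{t-1}\in\partial\|\cdot\|(x_t^*-x_{t-1}^*)$ for $1\le t\le T$, and $\nu_T=0$, such that $x_t^*$ minimizes $g_t+\langle\nu_t-\nu_{t-1},\cdot\rangle$ over $\mathbb R^n$. The subgradient condition means that

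$$\operatorname{Lip}(\nu_{t-1})\le1,\qquad\langle\nu_{t-1},x^*_{t-1}-x^*_t\rangle=\|x_t^*-x_{t-1}^*\|.$$

By separability, $x_t^*(j)$ minimizes $g_{t,j}(z)+(\nu_t(j)-\nu_{t-1}(j))z$. Let $\kappa_{t,j}$ be the minimum value. For any trajectory, summation by parts with $x_0=x_T=0$ gives

$$\sum_th_t(x_t)=cost_o(X)+\sum_t\langle\nu_{t-1},x_{t-1}-x_t\rangle-\sum_{t,j}\kappa_{t,j}.$$

At $X^*$ the left side is zero and the middle sum is $cost_s(X^*)$, so $\sum\kappa_{t,j}=cost(X^*)$. For general $X$ the middle sum is at least $-cost_s(X)$, which gives (3). ∎

For a proper convex function $F$, write $F^\circ(\theta)=\inf_y\{F(y)+\langle\theta,y\rangle\}$. This function is concave. If $\operatorname{dom}F\subseteq V$, it is unchanged when a constant is added to all coordinates of $\theta$.

By induction, $W_t$ is convex, finite on $V$, infinite elsewhere, and at least $b\|\cdot\|$. Moreover,

$$\Phi_t(\theta)=\begin{cases}(W_{t-1}+g_t)^\circ(\theta),&\operatorname{Lip}(\theta)\le b,\\-\infty,&\text{otherwise,}\end{cases}\tag{6}$$

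and the first value is finite. If $\operatorname{Lip}(\theta)<b$, the objective defining $y_t(\theta)$ is coercive and lower semicontinuous. So $y_t(\theta)$ exists, and it is a supergradient of $\Phi_t$ at $\theta$.

Let $\mathbf e_j$ be the $j$th unit vector. Suppose that $\tilde F(y)=F(y)+h(y(j))$, where $h$ is proper convex and some $y\in\operatorname{ri}\operatorname{dom}F$ has $y(j)\in\operatorname{ri}\operatorname{dom}h$. The formula for the conjugate of a sum [24, Theorem 16.4] gives

$$\tilde F^\circ(\theta)=\sup_{p\in\mathbb R}\{F^\circ(\theta-p\mathbf e_j)+h^\circ(p)\}.\tag{7}$$

A function $f:\mathbb R^n\to[-\infty,\infty)$ is *supermodular* if $f(\theta\vee\theta')+f(\theta\wedge\theta')\ge f(\theta)+f(\theta')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

*Claim.* If $F^\circ$ in (7) is supermodular, so is $\tilde F^\circ$.

To see this, let $u=\theta-p\mathbf e_j$ and $u'=\theta'-p'\mathbf e_j$. Then

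$$u\vee u'=(\theta\vee\theta')-p_1\mathbf e_j,\qquad u\wedge u'=(\theta\wedge\theta')-p_2\mathbf e_j,$$

where $p_1,p_2$ lie between $p$ and $p'$ and $p_1+p_2=p+p'$. Concavity gives $h^\circ(p_1)+h^\circ(p_2)\ge h^\circ(p)+h^\circ(p')$. Add the supermodular inequality for $F^\circ$ at $u,u'$, and take the supremum over $p,p'$. This proves the claim.

*Proof of Theorem 2:* We have $W_0=b\|\cdot\|$ and $W_T=cost(X^*)+\Gamma+b\|\cdot\|$. Together with Lemma 1, this gives (i).

Define

$$F_{t,0}(y)=W_{t-1}(y)+\langle\nu_{t-1},y\rangle-\sum_{s<t}\sum_i\kappa_{s,i},\qquad F_{t,j}(y)=F_{t,j-1}(y)+h_{t,j}(y(j)).$$

Then $F_{t,0}^\circ=\Psi_{t-1}$. By (6), $\Psi_t$ equals $F_{t,n}^\circ$ on $\{\theta:\operatorname{Lip}(\theta+\nu_t)\le b\}$ and is $-\infty$ elsewhere. For $\theta\in\Theta$ and $y=y_t(\theta+\nu_t)$,

$$\Psi_t(\theta)=F_{t,0}(y)+\langle\theta,y\rangle+h_t(y)\ge\Psi_{t-1}(\theta)+h_t(y),$$

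which is (ii).

For (iii), the point $\bar x$ of (5) lies in the relative interior of every $\operatorname{dom}F_{t,j}$. So (7) applies to each step from $F_{t,j-1}$ to $F_{t,j}$. The sets $\{\theta:\operatorname{Lip}(\theta+\nu_t)\le b\}$ are closed under $\vee$ and $\wedge$. Starting from $\Psi_0$, the claim shows inductively that all $F_{t,j}^\circ$ and $\Psi_t$ are supermodular. Each $F_{t,j}^\circ$ is finite on $\Theta$, where it lies between $\Psi_{t-1}$ and $\Psi_t$.

Write $f=F_{t,j-1}^\circ$, and for $\theta\in\Theta$ set

$$\Delta_{t,j}^\pm(\theta)=\sup_{\pm p\ge0}\{f(\theta-p\mathbf e_j)-f(\theta)+h_{t,j}^\circ(p)\}.$$

The expression in braces is concave in $p$. It vanishes at $p=0$, because $\min h_{t,j}=0$. Hence both suprema are non-negative and at most one is positive. By (7), their sum is $F_{t,j}^\circ(\theta)-F_{t,j-1}^\circ(\theta)$, and summing over $j$ gives $\Delta_t$. Both $f$ and $f+\Delta_{t,j}^\pm$ are finite and concave on the open set $\Theta$, so $\Delta_{t,j}^\pm$ is continuous.

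Suppose that $\theta'-\theta$ is largest at $j$. After adding a constant to $\theta'$, we have $\theta'(j)=\theta(j)$ and $\theta'\le\theta$. For $p\ge0$, the vectors $\theta-p\mathbf e_j$ and $\theta'$ have maximum $\theta$ and minimum $\theta'-p\mathbf e_j$. Thus

$$f(\theta'-p\mathbf e_j)-f(\theta')\ge f(\theta-p\mathbf e_j)-f(\theta),$$

and so $\Delta_{t,j}^+(\theta')\ge\Delta_{t,j}^+(\theta)$. If $\theta'-\theta$ is smallest at $j$, take $p\le0$. The maximum and minimum exchange roles, and the same inequality gives the statement for $\Delta_{t,j}^-$. ∎

## Appendix B. Analysis of smoothed lazy capacity provisioning

We first check that (4) is well defined. For each $b'<b$, the set $\{\operatorname{Lip}\le b'\}$ is compact modulo constants, and the concave function $\Phi_t$ is Lipschitz on it. It is differentiable almost everywhere there, with gradient $y_t$.

Fix $c$ with $\operatorname{Lip}(c)<5$. Since $\Phi_t$ is invariant under constants and the projection of $\xi$ has a density, $\Phi_t$ is almost surely differentiable at $c+\xi$. By dominated convergence, the concave function $G_t$ is differentiable at $c$, with gradient $\mathbb E\,y_t(c+\xi)\in V$. The maximum in (4) exists by compactness modulo constants. Also $y_T=0$, so $x_T=0$.

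Optimality in (4) gives $\langle c-c_t,x_t-x_{t-1}\rangle\le0$ whenever $\operatorname{Lip}(c)\le2$. Hence $\langle c_t,x_t-x_{t-1}\rangle=2\|x_t-x_{t-1}\|$. Putting $u_t=c_t-\nu_t$, we obtain

$$\operatorname{Lip}(u_t)\le3,\qquad\langle u_t,x_t-x_{t-1}\rangle\ge\|x_t-x_{t-1}\|.\tag{8}$$

Since $\rho+3<b-1$, we have $u_t+\xi\in\Theta$ almost surely. Define $D_t=\mathbb E\,\Delta_t(u_t+\xi)$. These numbers bound both parts of the cost.

**Lemma 5.** $cost_s(X)\le\sum_tD_t-\Gamma$.

*Proof:* Let

$$\bar\Psi_t(u)=\mathbb E\,\Psi_t(u+\xi),\qquad U_t=\max_{\operatorname{Lip}(u)\le3}\{\bar\Psi_t(u)-\langle u,x_t\rangle\}.$$

Theorem 2(i) and $x_0=x_T=0$ give $U_0=0$ and $U_T=\Gamma$. For $t\ge1$ we have $\nabla\bar\Psi_t(u_t)=\nabla G_t(c_t)=x_t$, so by concavity $u_t$ attains $U_t$. Using $u_t$ also as a candidate for $U_{t-1}$, and then applying (8),

$$U_t-U_{t-1}\le D_t-\langle u_t,x_t-x_{t-1}\rangle\le D_t-\|x_t-x_{t-1}\|.$$

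Sum over $t$. ∎

**Lemma 6.** $h_t(x_t)\le D_t$.

*Proof:* By Jensen's inequality and Theorem 2(ii),

$$h_t(x_t)\le\mathbb E\,h_t(y_t(u_t+\xi+\nu_t))\le\mathbb E\,\Delta_t(u_t+\xi).\qquad∎$$

The prices $u_t$ change with time, so $\sum_tD_t$ does not telescope. The mask replaces them by one fixed measure.

**Lemma 7.** $\sum_tD_t\le A\Gamma$.

*Proof:* By (M1) and (8), the vector $a_j-u_t$ is largest at $j$, and $-a_j-u_t$ is smallest at $j$. By (M2) and (M3), $\xi\pm a_j\in\Theta$ almost surely. Theorem 2(iii), followed by (M2) and non-negativity, gives

$$\mathbb E\,\Delta_{t,j}^\pm(\xi+u_t)\le\mathbb E\,\Delta_{t,j}^\pm(\xi\pm a_j)\le\int\Delta_{t,j}^\pm\,d\pi .$$

Sum over both signs, all $j$ and all $t$. By Theorem 2(i), the integrands add up to the constant $\Gamma\ge0$, and $\pi$ has mass at most $A$. ∎

*Proof of Theorem 3:* Lemmas 5 and 7 give $cost_s(X)\le(A-1)\Gamma$. Lemmas 6 and 7 give $\sum_th_t(x_t)\le A\Gamma$. Substitute both in (3). ∎

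## Appendix C. Construction of the masks

*Proof of Lemma 2:* Let the $\eta_\alpha$ be independent with density $e^{-|z|}/2$. Set

$$s=24Q/\epsilon,\qquad\zeta=s\sum_\alpha\eta_\alpha\psi_\alpha,\qquad a_j=3f_j.$$

Then (M1) is immediate from (D2). Adding $\pm a_j$ to $\zeta$ amounts to shifting $\eta$ by a vector of $\ell_1$-norm at most $3Q/s=\epsilon/8$. Therefore

$$\operatorname{law}(\zeta\pm a_j)\le e^{\epsilon/8}\operatorname{law}(\zeta).\tag{9}$$

Fix $i\ne j$ and let $v_\alpha=(\psi_\alpha(i)-\psi_\alpha(j))/\beta(i,j)$. By (D1), $|v_\alpha|\le1$ and $\sum_\alpha v_\alpha^2\le P$. Hence

$$\mathbb E\exp\Big(\frac12\sum_\alpha v_\alpha\eta_\alpha\Big)=\prod_\alpha\frac1{1-v_\alpha^2/4}\le e^{P/3}.$$

Let $\lambda=P+2\ln(8n^2/\epsilon)$. Markov's inequality and a union bound over ordered pairs show that $\operatorname{Lip}(\zeta)\le s\lambda$ with probability at least $1-\epsilon/8$.

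Let $\xi$ be $\zeta$ conditioned on this event. Its projection onto $V$ has a density, by the spanning condition. Since $\operatorname{Lip}(a_j)\le3Q$, both $\xi$ and $\xi\pm a_j$ have Lipschitz constant at most $s\lambda+3Q=\rho$.

Let $\pi$ be the law of $\zeta$ restricted to $\{\operatorname{Lip}\le\rho\}$ and multiplied by $e^{\epsilon/8}/(1-\epsilon/8)$. Then (M3) holds, and (9) gives (M2). The mass of $\pi$ is at most

$$(1-\epsilon/8)^{-2}\le(1-\epsilon/4)^{-1}\le1+\epsilon/3.\qquad∎$$

*Proof of Lemma 3:* Take $\psi_j=\omega_j\mathbf e_j$ for each state $j$, together with $\psi_*=\sum_j\omega_j\mathbf e_j$. At most one weight vanishes, so these vectors and the constants span $\mathbb R^n$. Across a pair $i,j$, the vectors $\psi_l$ vary by $\omega_i+\omega_j$ in total, and $\psi_*$ varies by $|\omega_i-\omega_j|$. So (D1) holds with $P=2$. The vector $f_j=2\psi_j-\psi_*$ equals $\omega_j$ at $j$ and $-\omega_i$ at every other $i$. So (D2) holds with $Q=3$. ∎

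*Proof of Lemma 4:* The proof has five steps.

*Step 1: An ordering with few records.* Number the states $1,\dots,n$. Let $r_m(i)=\min_{l\le m}\beta(i,l)$ and $r_0(i)=\infty$. Call $m$ a *record* of $i$ if $r_m(i)<r_{m-1}(i)$. In that case $r_m(i)=\beta(i,m)$.

Choose the numbering uniformly at random. After breaking ties in distance from $i$, the number $N_i$ of records of $i$ is at most the number of left-to-right minima of a random permutation. The latter is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Thus

$$\mathbb E\sum_i2^{N_i}\le n\prod_{m=1}^n(1+1/m)=n(n+1).$$

Fix a numbering in which every state has at most $L$ records.

*Step 2: The dictionary.* For each $i$, the intervals $J_m(i)=[r_m(i),r_{m-1}(i))$ partition $[0,\infty)$, and $J_m(i)$ is nonempty only for records of $i$. Let $\mathcal K$ be the finite set of integers $k$ such that $4\cdot2^k<\beta(i,j)\le8\cdot2^k$ for some pair $i,j$. For $k\in\mathcal K$ define

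$$\varphi_{m,k}(i)=\text{length of }J_m(i)\cap[2^k,2^{k+1}).$$

Then

$$\sum_m\varphi_{m,k}(i)=2^k,\qquad\varphi_{m,k}(i)>0\ \Longrightarrow\ \beta(i,m)<2^{k+1}.\tag{10}$$

Let $R_m=r_{m-1}(m)$ be the distance from $m$ to the earlier states, so that $R_1=\infty$. Call $(m,k)$ *heavy* if $R_m>12\cdot2^k$, and *light* otherwise. If $(m,k)$ and $(m',k)$ are heavy and $m\ne m'$, then

$$\beta(m,m')\ge R_{\max(m,m')}>12\cdot2^k.\tag{11}$$

Let $\Lambda$ be the sum of $\varphi_{m,k}$ over all heavy pairs. The dictionary consists of all vectors $\varphi_{m,k}/2$ and the vector $\Lambda/(4L)$. For the least $k\in\mathcal K$, (10) gives $\varphi_{m,k}=2^k\mathbf e_m$, so the dictionary spans $\mathbb R^n$.

*Step 3: Property (D1).* Each $r_m$ with $m\ge1$ is 1-Lipschitz. So the symmetric difference of $J_m(i)$ and $J_m(j)$ has length at most $2\beta(i,j)$, and

$$\sum_k|\varphi_{m,k}(i)-\varphi_{m,k}(j)|\le2\beta(i,j).$$

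The left side vanishes unless $m$ is a record of $i$ or of $j$. Its sum over $m$ is therefore at most $4L\beta(i,j)$. It follows that every member of the dictionary is 1-Lipschitz, and that (D1) holds with $P=2L+1$.

*Step 4: A sparse combination for state $j$.* Fix $j$. Call $(m,k)$ *active* if $\varphi_{m,k}(j)>0$. Call the scale $k$ *busy* if some light pair $(m,k)$ is active.

If $m\ge2$ is a record of $j$, then $r_{m-1}(j)\le\beta(j,m)+R_m$, so $J_m(j)$ has length at most $R_m$. Suppose that $(m,k)$ is light and active. If $(m,k')$ were active for some $k'\ge k+4$, then $J_m(j)$ would contain $[2^{k+1},2^{k+4})$, whose length is $14\cdot2^k>R_m$. So each record belongs to at most four active light pairs, and there are at most $4L$ such pairs. In particular, at most $4L$ scales are busy.

By (10) and (11), each scale has at most one active heavy pair. Hence the busy scales contain at most $8L$ active pairs in all.

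Define $f=\sum_{m,k}\gamma_{m,k}\varphi_{m,k}$, where

$$\gamma_{m,k}=\begin{cases}2,&\text{if }(m,k)\text{ is active and }k\text{ is busy},\\1,&\text{for all other heavy pairs},\\0,&\text{for all other light pairs}.\end{cases}$$

Then $f-\Lambda$ is a combination of at most $8L$ vectors $\varphi_{m,k}$, with coefficients in $[0,2]$. In terms of the dictionary, $f_j=8f$ has coefficients of total absolute value at most $8(4L+4\cdot8L)=288L$.

*Step 5: Property (D2).* Let $f^k=\sum_m\gamma_{m,k}\varphi_{m,k}$. If $k$ is busy, (10) gives $f^k(j)=2^{k+1}$ and $f^k\le2^{k+1}$ everywhere. If $k$ is not busy, its active pairs are heavy, so $f^k(j)=2^k$ and $f^k\le2^k$ everywhere. Thus every $f^k$ is largest at $j$.

Now fix $i\ne j$, and take $k$ with $4\cdot2^k<\beta(i,j)\le8\cdot2^k$. By (10), no active pair $(m,k)$ has $\varphi_{m,k}(i)>0$. There are two cases.

- If $k$ is busy, every pair contributing to $f^k(i)$ has coefficient at most 1. So $f^k(i)\le2^k=f^k(j)-2^k$.
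- If $k$ is not busy, there is an active heavy pair $(m,k)$. A heavy pair $(m',k)$ with $\varphi_{m',k}(i)>0$ would have $m'\ne m$ and $\beta(m,m')<(2+8+2)2^k$, contrary to (11). So $f^k(i)=0=f^k(j)-2^k$.

Summing over scales gives $f(j)-f(i)\ge2^k\ge\beta(i,j)/8$, which is (D2) for $f_j=8f$. ∎

## Appendix D. Lower bounds

In a metrical task system, a single token moves in a metric space. In slot $t$ it sees a non-negative task vector $\tau_t$, moves, and pays the distance travelled plus the entry of $\tau_t$ at its new position. Bubeck, Coester and Rabani [7] prove that the randomized competitive ratio, with an additive constant allowed, is $\Omega(\log n)$ on every $n$-point metric and $\Omega(\log^2n)$ on some.

*Proof of Theorem 5:* Given a task sequence, insert $w$ zero tasks after each task. The prediction window then reveals nothing new when an original task is served. Start with one unit of resource at the token's initial position. Forbid negative occupancies, and charge $\tau_t(j)$ per unit in state $j$. With a final return slot, this is an instance of (1).

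The algorithm's occupancies at the original tasks form an online sequence of probability vectors. Coupling consecutive vectors by optimal transport gives a randomized token whose expected cost is at most $\mathbb E\,cost(X)$. Also, $cost(X^*)$ is at most the optimal token cost plus the diameter. Since $cost_s(X^*)\le cost(X^*)$, the token is $(K+1)$-competitive. The first two claims follow from [7].

For problem (2), use the capacities $v_j=\mu_jz_j\ge0$, and let $\bar\omega=\max_j\omega_j$. In each slot $t<T$, require $\sum_jv_j\ge1$ and charge $\tau_t(j)+2\bar\omega$ per unit of type-$j$ capacity. Subtract the constant $2\bar\omega$ from each such slot's cost. This preserves the assumed guarantee and leaves the operating costs non-negative.

If a configuration has total capacity $1+\delta$, scale it down to total 1. This adds at most $2\bar\omega\delta$ to the switching cost and saves at least as much in operating cost. So we may assume that the algorithm always holds total capacity 1. The same coupling now gives a $(K+1)$-competitive token on the $d$ leaves of the star, and [7] gives $K+1=\Omega(\log d)$. ∎
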